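# What must be assumed about the jumps for honest inference on the continuous part of a regression curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A regression curve with jumps is the sum of a continuous part and a step function. For a fixed piecewise smooth curve, both can be estimated with no prior information on the jumps. We determine how much information is needed for an honest confidence band for the continuous part whose width tends to zero at curves with $O(n^{1/5})$ jumps. The design is equally spaced, the errors are Gaussian with known variance $\sigma^2$, and the continuous part lies in a known compact subset of $C^1$ containing the lines of small slope. An upper bound $M$ on the number of jumps suffices if and only if $M=o(n^{2/5})$. For upward jumps, a minimum size $\delta$ suffices if and only if $n^{2/5}\delta\to\infty$. Both results follow from one criterion on the total size of the small jumps. For jumps of either sign, with at most one between successive design points, no fixed minimum size suffices, and the sharp threshold is $\sigma\{(\log n)/5\}^{1/2}$. Under bounds on the second derivative and the number of jumps, we also find the optimal width up to logarithmic factors.

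*Some key words*: Confidence band; Jump information criterion; Jump regression analysis; Lower bound; Minimum jump size; Moment matching.

## 1. INTRODUCTION

In a long record such as a series of sea-level pressures, gradual change and abrupt shifts may have different causes. One then wants to know how much of the total change was gradual, and with what uncertainty. This paper concerns confidence statements about the continuous part of a curve whose jumps are unknown.

The decomposition into a smooth function and a step function has been used by Müller & Stadtmüller (1999), Kang et al. (2000) and Pein (2021), among others. Guarantees for curves with jumps commonly restrict the number, sizes or spacings of the jumps (Qiu, 1994; Gijbels et al., 2004; Frick et al., 2014; Wu & Zhou, 2019). Xia & Qiu (2015) dispensed with both a known number and a known minimum size, through a criterion that penalizes $\sum_j|d_j|^{-\gamma}$, where the $d_j$ are the jump sizes. By their Theorem 4, ignorance of the number of jumps does not slow estimation of a fixed curve. Confidence statements usually adapt less well than estimators (Donoho, 1988; Low, 1997; Cai & Low, 2004), and here some restriction is needed because a fine staircase resembles a line. We know of no earlier result that says how weak the restriction may be.

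The closest theory concerns a Gaussian sample in which some observations have arbitrarily shifted means. Kotekal & Gao (2024) found the optimal rate for estimating the common mean, and Wang et al. (2026) studied confidence intervals when the number of shifts is unknown. Differences of block averages in our model resemble such a sample. Lower bounds do not transfer directly, however. The data can be examined at every resolution, and the sizes of the jumps may be prescribed.

We show that the critical jump size is $n^{-2/5}$, whether the continuous part is linear or merely has an equicontinuous derivative. For three broad types of restriction, a shrinking honest band exists exactly when the permitted jumps of size $O(n^{-2/5})$ have vanishing total. We also find how this size grows when the band must shrink at curves with more than $n^{1/5}$ jumps. A minimum size for jumps of either sign behaves differently, and so does a bound on the penalty of Xia & Qiu (2015). We give the threshold for each. These results do not contradict their pointwise theory, but they delimit its extension to uniformly valid inference.

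## 2. STATISTICAL METHODS

### 2·1. *Statistical model*

Let $Y_i=f(x_i)+\varepsilon_i$ $(i=1,\ldots,n)$, where $x_i=i/n$, the errors are independent $N(0,\sigma^2)$, and

$$f(x)=f_C(x)+d_0+\sum_{j\ge1}d_jI_{\{x>s_j\}}.\tag{1}$$

The sum is finite, the $s_j\in(0,1)$ are distinct, the sizes $d_1,d_2,\ldots$ are nonzero, and the level $d_0$ is arbitrary. The variance is fixed and known. In Sections 2·2 and 2·3 and in the proofs we rescale so that $\sigma=1$. The following assumption holds throughout.

*Assumption* 1. The function $f_C$ belongs to a known compact set $\mathcal G\subset C^1[0,1]$ whose members satisfy $g(0)=0$ and $|g'|\le L$. For some $b_0>0$, this set contains the lines $bx$ with $|b|\le b_0$.

The main example is the set $\mathcal G_2(L)$ of all $g$ with $g(0)=0$, $|g'|\le L$ and $g'$ Lipschitz with constant $L$. Write $\mathcal F(m)$ for the curves (1) with at most $m$ jumps.

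A band consists of a centre $\widehat g$ and a half-width $\widehat w$. Fix $0<\alpha<1/2$. The band is *honest* over classes $\mathcal H_n$ if

$$\liminf_{n\to\infty}\inf_{f\in\mathcal H_n}\mathrm{pr}_f(\|\widehat g-f_C\|_\infty\le\widehat w)\ge1-\alpha.$$

It *shrinks* on $\mathcal F(m_n)$ if $\widehat w\to0$ in probability, uniformly over $\mathcal F(m_n)$. Thus $\mathcal H_n$ records what the analyst assumes, while $m_n$ says where the answer should be informative. Put

$$\lambda_n=\log(e+m_nn^{-1/5}),\qquad \rho_n=n^{-2/5}+\left(\frac{m_n}{n\lambda_n}\right)^{1/2}.$$

We often omit the subscript $n$. Direct calculation shows that, if $m=o\{(n\log n)^{1/3}\}$,

$$\lambda n\rho^2\asymp n^{1/5}+m\asymp n^{1/5}e^{\lambda},\qquad \lambda n\rho^3\to0.\tag{2}$$

### 2·2. *Concealing a trend by jumps*

Let $g$ be continuous and nondecreasing, with $g(0)=0$, and constant on $[w,1]$. Take $0=a_0<\cdots<a_k=w\le1$ such that $d_j=g(a_j)-g(a_{j-1})\in(0,t]$. Draw the $s_j\in(a_{j-1},a_j)$ independently, with distribution functions $\{g(x)-g(a_{j-1})\}/d_j$, and set

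$$f^*(x)=-g(x)+\sum_{j=1}^kd_jI_{\{x>s_j\}}.$$

This random curve has continuous part $-g$, prescribed jump sizes, and mean zero at every point. Let $p_j$ be the number of design points in $(a_{j-1},a_j]$, and put $\mu_j^2=p_jt^2$. For a random curve $f$, let $P_f$ denote the marginal law of the data. Write $1+\chi^2(P,Q)=\int(dP/dQ)^2\,dQ$.

PROPOSITION 1. (i) *We have $1+\chi^2(P_{f^*},P_0)\le\exp(\sum_j\mu_j^4)$.*

(ii) *Let $K\ge2$ be an integer with $K\max_j\mu_j^2\le10^{-3}$. There are random step functions $h_0$ and $h_1$, independent of $f^*$ and jumping only at design points, each with expected number of jumps at most $C_0K\sum_j\mu_j^2$, such that*

$$1+\chi^2(P_{h_0},P_{f^*+h_1})\le\exp\Big(C_0K^2e^{-K}\sum_j\mu_j^4\Big).$$

*Here $C_0$ is an absolute constant.*

For a fixed line and jumps of size $t\ge1/n$, the sum $\sum_j\mu_j^4$ has order $n^2t^5$. This is the source of the exponent $2/5$. Part (ii) says that a few additional jumps can conceal a coarser staircase. Its proof uses moment matching, as in Lepski et al. (1999) and Cai & Low (2011), with bounds that are free of the dimensions $p_j$.

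### 2·3. *A band based on lack of fit*

Divide the first $Np$ observations into $N$ consecutive blocks of length $p=\lfloor n/N\rfloor$, with averages $\bar Y_k$. Define

$$Z_k=(p/2)^{1/2}(\bar Y_{k+1}-\bar Y_k),\qquad\theta_k(f)=E_f(Z_k),\qquad\tau=(p/2)^{1/2}p/n.$$

For $g\in C^1$, $\theta_k(g)/\tau$ is the value of $g'$ somewhere in the span of the two blocks. The lack of fit of $g$ is measured by

$$R(g)=\frac1{N\lambda\tau^2}\sum_{k=1}^{N-1}\int_0^1\Big(1-e^{\lambda s^2/2}\cos\big[s\lambda^{1/2}\{Z_k-\theta_k(g)\}\big]\Big)\,ds.$$

Let $\widehat g$ minimize $R$ over a finite set $\mathcal G^{(n)}\subset\mathcal G$, and put

$$\widehat w^{\,2}=21\max\{R(\widehat g),0\}+\eta_n.\tag{3}$$

Fourier statistics of this form are due to Jin (2008); see also Carpentier & Verzelen (2019). Taking the width from an estimate of the loss follows Li (1989) and Baraud (2004).

PROPOSITION 2. *Suppose that $m=o\{(n\log n)^{1/3}\}$, $N\rho\to0$ and $\lambda n/N^3\to0$. Suppose that the step part of every $f\in\mathcal H_n$ can be written as $J_1+J_2+J_3$, where, uniformly over $\mathcal H_n$:*

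(a) *the total variation of $J_1$ tends to zero;*

(b) *$\theta_k(J_2)=0$ for all but $o(N)$ indices $k$;*

(c) *the jumps of $J_3$, if any, are upward and at least $t_n$, where $Nt_n\to\infty$.*

*Then $\mathcal G^{(n)}$ and $\eta_n\to0$ can be chosen so that the band* (3) *shrinks on $\mathcal F(m)$ and has coverage tending to one uniformly over $\mathcal H_n$.*

## 3. STATISTICAL PROPERTIES

A restriction on the jumps is a family $\mathcal D_n$ of finite unordered lists of nonzero numbers. Let $\mathcal F(\mathcal D_n,m)$ contain the curves whose list of jump sizes belongs to $\mathcal D_n$ after at most $m$ exceptional entries are deleted. Positions are unrestricted. Define

$$S_n(t)=\sup_{d\in\mathcal D_n}\sum_j|d_j|I_{\{|d_j|\le t\}}.$$

*Assumption* 2. Each $\mathcal D_n$ is nonempty and closed under deletion of entries. In addition, one of the following holds for all $n$: (a) $\mathcal D_n$ is closed under moving entries towards zero; (b) $\sum_j|d_j|\le V$ on $\mathcal D_n$, for a fixed $V$; (c) all entries are positive.

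THEOREM 1. *Let Assumptions* 1 *and* 2 *hold, and let $m_n=o\{(n\log n)^{1/3}\}$.*

(i) *A band that is honest over $\mathcal F(\mathcal D_n,m_n)$ and shrinks on $\mathcal F(m_n)$ exists if*

$$S_n(C\rho_n)\to0\quad\text{for every }C>0.\tag{4}$$

(ii) *If such a band exists, then $S_n(c\rho_n)\to0$ for a constant $c=c(\alpha,\sigma)>0$. If $m_n=O(n^{1/5})$, or if Assumption* 2(a) *holds, then* (4) *itself is necessary.*

For $m_n=O(n^{1/5})$, the proof of necessity uses no exceptional jumps and requires shrinkage only at $f=0$. Requiring shrinkage at up to $n^{1/5}$ jumps therefore has no further cost.

A minimum size for jumps of either sign does not satisfy Assumption 2, and the conclusion fails for it. A large jump followed immediately by a nearly opposite one has the effect of a small jump and one outlying observation. Let $\mathcal E_n(\delta,M)$ contain the curves with at most one jump in each interval $[x_{i-1},x_i)$, where $x_0=0$, and with at most $M$ jumps of absolute size less than $\delta$. Put

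$$\delta_n^*=\sigma\{(\log n)/5\}^{1/2}.$$

THEOREM 2. *Let Assumption* 1 *hold.*

(i) *If $m_n=O(n^{1/5})$, $M_n=o(n^{2/5})$ and $\liminf\delta_n/\delta_n^*>1$, there is a band that is honest over $\mathcal E_n(\delta_n,M_n)$ and shrinks on $\mathcal F(m_n)$.*

(ii) *For any $c>0$, no band that is honest over $\mathcal E_n(\delta_n^*,0)\cap\mathcal F(cn^{2/5})$ shrinks at $f=0$, even along a subsequence.*

The constant is the detection boundary of Ingster (1997) and Donoho & Jin (2004) for $n^{2/5}$ outlying means among $n$, and $n^{2/5}$ is the number needed to conceal a trend.

The next theorem gives the width when the second derivative is bounded, as in Xia & Qiu (2015).

THEOREM 3. *Let $\mathcal G=\mathcal G_2(L)$. Let the integers $0\le m\le M$, $M\ge1$, depend on $n$ and satisfy*

$$r_n=\{M^2(M^{1/2}+m)/n\}^{2/5}\le1.$$

*There are constants $c,C>0$, depending only on $L$, $\sigma$ and $\alpha$, with the following properties.*

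(i) *Some band that is honest over $\mathcal F(M)$ has $\widehat w\le Cr_n(\log n)^{2/5}$ with probability tending to one, uniformly over $\mathcal F(m)$.*

(ii) *Every band that is honest over $\mathcal F(M)$ satisfies*

$$\liminf_n\mathrm{pr}_0(\widehat w\ge cMn^{-2/5})>0,\qquad\liminf_n\sup_{f\in\mathcal F(m)}\mathrm{pr}_f\{\widehat w\ge cr_n(\log n)^{-2/5}\}>0.$$

Up to logarithms, each jump that the analyst allows for adds $n^{-2/5}$ to the width, even if the curve has no jumps. The actual jumps begin to matter only when there are more than $M^{1/2}$ of them.

## 4. EXAMPLES

Table 1 applies the theorems to several restrictions when $m_n=O(n^{1/5})$. The quantities $M$, $B$ and $\delta$ may depend on $n$.

Table 1. *Conditions for the existence of a shrinking honest band. The last two rows assume at most one jump between successive design points.*

| Restriction | Condition |
|---|---|
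| At most $M$ jumps | If and only if $M=o(n^{2/5})$ |
| $\sum_j\lvert d_j\rvert^q\le B$, with $0<q\le1$ | If and only if $B=o(n^{2(1-q)/5})$ |
| All $d_j\ge\delta>0$ | If and only if $n^{2/5}\delta\to\infty$ |
| All $\lvert d_j\rvert\ge\delta$ | Yes if $\liminf\delta/\delta_n^*>1$; no if $\delta\le\delta_n^*$ |
| $\sum_j\lvert d_j\rvert^{-\gamma}\le B$, with $\gamma\ge0$ | If and only if $B=o\{n^{2/5}(\log n)^{-\gamma/2}\}$ |

The first three rows follow from Theorem 1. In the first, $S_n(t)=Mt$. In the second, $Bt^{1-q}-t\le S_n(t)\le Bt^{1-q}$. In the third, $S_n(t)$ is zero for $t<\delta$ and infinite otherwise. The fourth row follows from Theorem 2.

The last row bounds the penalty of the jump information criterion. Such a curve has at most $B(2\delta_n^*)^\gamma$ jumps smaller than $2\delta_n^*$, so Theorem 2(i) gives sufficiency. If the condition fails, then along a subsequence the class contains that of Theorem 2(ii) for some $c>0$.

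The lower bounds remain valid in any larger model for the errors. The bands use normality and the known variance. They serve to show that the thresholds are attained, and we have not studied their finite-sample performance.

## SUPPLEMENTARY MATERIAL

All proofs are given here. Constants denoted by $C$ may change between occurrences.

### S1. *Two testing arguments*

Put $\kappa=(1-2\alpha)/5$. The following lemma also applies along subsequences.

LEMMA 1. *Let a band be honest over $\mathcal H_n$.*

(i) *Suppose that, for every $b$ in a nondegenerate interval, there are random curves $f_{n,b}\in\mathcal H_n$ whose values $f_C(1)$ are nonrandom and tend to $b$. Suppose also that $\limsup_n\{1+\chi^2(P_{f_{n,b}},P_0)\}\le B<\infty$, with $B$ free of $b$. Then the band does not shrink at $f=0$.*

(ii) *Let two random curves have $f_C(1)=0$ and $f_C(1)=b_n$. Suppose that they belong to $\mathcal A_n\subset\mathcal H_n$ and to $\mathcal H_n$, respectively, with probability at least $1-\kappa$, and that their data laws are within total variation distance $\kappa$. Then $\sup_{f\in\mathcal A_n}\mathrm{pr}_f(\widehat w\ge|b_n|/2)\ge\kappa-o(1)$.*

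*Proof.* (i) Suppose that the band shrinks at zero. By the Cauchy–Schwarz inequality, $P(A)^2\le\{1+\chi^2(P,P_0)\}P_0(A)$. Hence $\widehat w\to0$ in probability under each $P_{f_{n,b}}$. For every $\epsilon>0$, the event $|\widehat g(1)-b|<\epsilon$ then has $P_{f_{n,b}}$-probability at least $1-\alpha-o(1)$, and so has $P_0$-probability at least $(1-\alpha)^2/B-o(1)$. Arbitrarily many such events are disjoint when $\epsilon$ is small, a contradiction.

(ii) Under the first data law, the interval $\widehat g(1)\pm\widehat w$ contains both $0$ and $b_n$ with probability at least $1-2\alpha-3\kappa-o(1)$. Curves outside $\mathcal A_n$ contribute at most $\kappa$. □

### S2. *Proof of Proposition 1*

The cells $(a_{j-1},a_j]$ are treated independently, and all curves vanish at design points beyond $w$. Since $1+\chi^2$ is multiplicative, it suffices to consider one cell with $p\ge1$ design points. Drop the index $j$. Let $X\in\mathbb R^p$ contain the values of $f^*$ in the cell, and let $\Pi$ be its law. Then $E(X)=0$ and $\|X\|\le\mu$.

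(i) For an independent copy $X'$, the variable $\langle X,X'\rangle$ has mean zero and modulus at most $\mu^2$. By Hoeffding's lemma, the cell contributes $E\exp\langle X,X'\rangle\le\exp(\mu^4/2)$.

(ii) *Matching moments by steps.* Let $e_i\in\mathbb R^p$ have entries $p^{-1/2}$ in positions $i,\ldots,p$ and zero elsewhere, so that $\|e_i\|\le1$. With $X_0=0$, the increments of $X$ have total modulus at most $2t$. Therefore

$$X=\sum_ic_ie_i,\qquad\sum_i|c_i|\le2\mu,\qquad E(c_i)=0.$$

Bernstein's inequality states that $|F'(0)|\le K\max_{[-1,1]}|F|$ for polynomials $F$ of degree at most $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, with total variation norm $\|\nu\|\le K$, such that $\int F\,d\nu=F'(0)$ for these polynomials.

Put $\omega=K^{1/2}/e$. For a polynomial $F$ on $\mathbb R^p$ of degree at most $K$, Taylor's formula gives

$$E\{F(X)\}-F(0)=\sum_{l=2}^K\frac{(l/\omega)^l}{l!}\sum_{i_1,\ldots,i_l}E(c_{i_1}\cdots c_{i_l})\int F\Big(\frac\omega l\sum_{u=1}^ly_ue_{i_u}\Big)\,\nu^{\otimes l}(dy).$$

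Indeed, the integral equals $(\omega/l)^l$ times the mixed derivative of $F$ at zero in the directions $e_{i_1},\ldots,e_{i_l}$.

Write the $l$th summand as $\int F\,d\Lambda_l$, and put $\Lambda=\sum_l\Lambda_l$. The signed measure $\Lambda_l$ is carried by vectors of norm at most $\omega$ that are combinations of $l$ of the $e_i$. Since $l^l/l!\le e^l$,

$$\|\Lambda_l\|\le q^l,\qquad q=2e^2K^{1/2}\mu\le1/2.$$

Taking $F=1$ shows that $\Lambda$ has total mass zero. Its positive and negative parts $\Lambda^\pm$ thus have a common mass $z\le q^2\le1/4$.

*Obtaining probability measures.* Let $\iota$ be the unit mass at the origin, and define

$$Q_1=(1-z)\sum_{u\ge0}(\Lambda^-)^{*u},\qquad Q_0=(\iota+\Lambda)*Q_1=(1-z)\iota+\Lambda^+*Q_1.$$

Both are probability measures. Draw the values of $h_0$ and $h_1$ in the cell from $Q_0$ and $Q_1$.

Let $n(v)$ count the jumps of the vector $v$ when it is extended by zero on both sides. This count is subadditive, and

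$$\int n(v)\,d|\Lambda|\le\sum_{l\ge2}(l+1)q^l\le8q^2.$$

Consequently

$$\int n(v)\,dQ_1\le\frac1{1-z}\int n(v)\,d\Lambda^-,\qquad\int n(v)\,dQ_0\le\int n(v)\,d\Lambda^++z\int n(v)\,dQ_1.$$

Both are at most $11q^2$. Summing over cells bounds the expected numbers of jumps as claimed.

*The divergence.* Let $\varphi$ be the standard normal density on $\mathbb R^p$, and put $\Delta=\iota+\Lambda-\Pi$. The two data densities are $Q_0*\varphi$ and $Q_1*\Pi*\varphi$, and their difference is $Q_1*\Delta*\varphi$. Jensen's inequality and $E(X)=0$ give $\Pi*\varphi\ge e^{-\mu^2/2}\varphi\ge\varphi/2$. Applying the Cauchy–Schwarz inequality to the convolution with $Q_1$, we obtain

$$\chi^2(Q_0*\varphi,\,Q_1*\Pi*\varphi)\le\int\frac{(\Delta*\varphi)^2}{\Pi*\varphi}\le2\int\frac{(\Delta*\varphi)^2}{\varphi}=2\sum_{l\ge0}\frac1{l!}\Big\|\int v^{\otimes l}\,d\Delta\Big\|^2.$$

The terms with $l\le K$ vanish by construction. For $l>K$, the norm is at most $2q^2\omega^l+\mu^l\le3q^2\omega^l$, because $\mu/\omega\le q$. Also $\omega^{2l}/l!\le(e\omega^2/l)^l\le e^{-l}$. The divergence is therefore at most $18q^4e^{-K}$. Multiplying over cells completes the proof. □

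### S3. *Proof of Proposition 2*

By (2), the normalizer $\Gamma=N\lambda\tau^2\asymp\lambda n/N^2$ satisfies $\Gamma/(n^{1/5}+m)\to\infty$. Also $\lambda\tau^2\to0$.

The summands of $\Gamma R(g)$ are 1-dependent, with variances at most $e^\lambda$. Since $N\le n^{2/5}$ eventually,

$$\mathrm{var}_f\{R(g)\}\le v_n=3Ne^\lambda/\Gamma^2\to0$$

for all $f$ and $g$. By compactness, we can take $\mathcal G^{(n)}$ to be a $C^1$-net of $\mathcal G$ with mesh $\epsilon_n\to0$ and at most $v_n^{-1/3}$ elements. Chebyshev's inequality gives

$$\max_{g\in\mathcal G^{(n)}}|R(g)-E_fR(g)|\le v_n^{1/4}\tag{5}$$

with probability tending to one, uniformly in $f$. With $\psi(x)=1-(\sin x)/x$, we have

$$E_fR(g)=\Gamma^{-1}\sum_k\psi\{\lambda^{1/2}\theta_k(f-g)\},\qquad\tfrac17\min(x^2,1)\le\psi(x)\le\min(x^2,2).$$

*Shrinkage.* A jump affects at most two of the $\theta_k$. For $f\in\mathcal F(m)$, the net point nearest to $f_C$ therefore has $E_fR(g)\le\epsilon_n^2+4m/\Gamma\to0$. By (5), the band shrinks for any $\eta_n\to0$.

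*Coverage.* Let $f\in\mathcal H_n$ and $g\in\mathcal G$. Put $u=f_C-g$, $u_k=\theta_k(u)/\tau$ and $b_k=\theta_k(J_3)/\tau\ge0$, and note that $|u_k|\le2L$. The function $H(x)=\min(x^2,4L^2)$ is bounded and Lipschitz. The sum $\sum_k|\theta_k(J_1)|/\tau$ is at most $n/p$ times the total variation of $J_1$, and so is $o(N)$. Using (b) and $\lambda\tau^2\to0$, we obtain, uniformly in $f$ and $g$,

$$7E_fR(g)\ge\frac1N\sum_kH\{\theta_k(f-g)/\tau\}=\frac1N\sum_kH(u_k+b_k)+o(1).$$

If $b_k=0$, then $H(u_k+b_k)=u_k^2$. If $b_k>0$ and $1<k<N-1$, then $J_3$ rises by at least $t_n$ between blocks $k-1$ and $k+2$, so $b_{k-1}+b_k+b_{k+1}\ge Nt_n$. For large $n$, one of these three indices $k'$ has $b_{k'}\ge4L$, and then $H(u_{k'}+b_{k'})=4L^2\ge u_k^2$. Each index is used at most three times, whence

$$\sum_ku_k^2\le3\sum_kH(u_k+b_k)+8L^2.$$

Equicontinuity of the derivatives gives $N^{-1}\sum_ku_k^2=\int(u')^2+o(1)$ uniformly. Therefore

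$$\|f_C-g\|_\infty^2\le\int(u')^2\le21E_fR(g)+\eta_n'$$

for a deterministic sequence $\eta_n'\to0$. With $\eta_n=\eta_n'+21v_n^{1/4}$, the band covers $f_C$ on the event (5). □

### S4. *Proof of Theorem 1*

(i) By (4), there is a sequence $t_n$ with $t_n/\rho\to\infty$ and $S_n(t_n)\to0$. By (2), we can choose $N=o(1/\rho)$ such that $(\lambda n)^{1/3}$, $m$ and $1/t_n$ are all $o(N)$.

Assign the exceptional jumps to $J_2$, and the other jumps of modulus at most $t_n$ to $J_1$. Under Assumption 2(c), assign the remaining jumps to $J_3$. Under Assumption 2(b), at most $V/t_n$ jumps remain. Under Assumption 2(a), at most $S_n(t_n)/t_n$ remain, as is seen by reducing each to modulus $t_n$. In these two cases they can be added to $J_2$. Proposition 2 now applies.

(ii) Let $t=c\rho$, and suppose that $S_n(t)>4\epsilon$ along a subsequence, where $0<2\epsilon\le b_0$. After deletions, some admissible list has entries of one sign, each of modulus at most $t$, with total modulus exceeding $2\epsilon$. Pass to a subsequence on which this sign is constant. We take it to be positive, since otherwise all curves below may be negated.

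For each $b\in[\epsilon,2\epsilon]$, further deletions give a list with sum $b_n\in(b-t,b]$. Apply Section 2·2 with $g(x)=b_nx$ and cells of lengths $d_j/b_n$. For large $n$,

$$\sum_j\mu_j^2=nt^2,\qquad\max_j\mu_j^2\le2nt^3/\epsilon,\qquad\sum_j\mu_j^4\le2n^2t^5/\epsilon.$$

We may assume that $mn^{-1/5}$ either is bounded or tends to infinity. In the first case $n^2t^5$ is bounded. Proposition 1(i) and Lemma 1(i) then exclude a shrinking honest band, whatever the value of $c$.

In the second case, $\lambda\to\infty$, $\lambda n\rho^2\sim m$ and $n^2\rho^5=O(e^{5\lambda/2})$. Take $K=\lceil3\lambda\rceil$. By (2), $K\max_j\mu_j^2\to0$. Moreover,

$$K^2e^{-K}\sum_j\mu_j^4=O(\lambda^2e^{-\lambda/2})\to0,\qquad C_0K\sum_j\mu_j^2\le4C_0c^2m$$

for large $n$. Choose $c$ so that $4C_0c^2\le\kappa$. By Markov's inequality, each of the events $h_0\in\mathcal F(m)$ and $f^*+h_1\in\mathcal F(\mathcal D_n,m)$ has probability at least $1-\kappa$. Proposition 1(ii) and Lemma 1(ii) contradict shrinkage.

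Finally, under Assumption 2(a), rescaling a list gives $S_n(Ct)\le CS_n(t)$ for $C\ge1$. Hence $S_n(c\rho)\to0$ implies (4). □

### S5. *Proof of Theorem 2*

(i) Choose $\epsilon\in(0,1)$ and a fixed integer $\ell$ such that, for large $n$,

$$(1+1/\ell)^{-1/2}(\delta_n-L\ell/n)\ge(1+\epsilon)\delta_n^*.$$

For $l\in\{1,\ell\}$, define

$$W_{i,l}=\frac{Y_i-l^{-1}\sum_{j=1}^lY_{i-j}}{(1+1/l)^{1/2}},\qquad U_l(z)=\sum_{i>l}\big\{I_{\{|W_{i,l}|>z\}}-\pi(z)\big\},$$

where $\pi(z)=\mathrm{pr}\{|N(0,1)|>z\}\le e^{-z^2/2}$. Each summand has nonnegative mean. By $l$-dependence,

$$\mathrm{var}\{U_l(z)\}\le(2l+1)\{n\pi(z)+EU_l(z)\}.\tag{6}$$

Report the trivial band $(\widehat g,\widehat w)=(0,L)$ if

$$U_1(1)>n^{0.52}\quad\text{or}\quad U_\ell(2\delta_n^*)>n^{3/10}\log n.\tag{7}$$

Otherwise use (3), with $N=o(n^{2/5})$ chosen so that $M_n+n^{2/5}/\log n=o(N)$.

On $\mathcal F(m)$, all but $ml$ of the $W_{i,l}$ have mean $O(1/n)$, so $EU_l(z)=O(n^{1/5})$. Since $n\pi(2\delta_n^*)\le n^{3/5}$, inequality (6) shows that (7) has probability tending to zero uniformly on $\mathcal F(m)$.

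Now let $f\in\mathcal E_n(\delta_n,M_n)$. A jump before $x_1$ only changes the level and can be ignored. Give index $i$ to a jump in $[x_{i-1},x_i)$, and call it large if its modulus is at least $\delta_n$. A cluster is a maximal sequence of jumps whose successive indices differ by at most $\ell$. There are three cases.

First, suppose that there are at least $n^{0.55}$ large jumps. Each gives a variable $W_{i,1}$ whose mean diverges in modulus, so $EU_1(1)\ge n^{0.55}/2$ eventually. By (6), the event (7) has probability tending to one.

Second, suppose that at least $n^{2/5}/\log n$ clusters begin with a large jump. For all but at most one of them, the first index $i$ exceeds $\ell$ and $|EW_{i,\ell}|\ge(1+\epsilon)\delta_n^*$. Hence

$$EU_\ell(2\delta_n^*)\ge n^{2/5-(1-\epsilon)^2/10-o(1)}.$$

The limiting exponent exceeds $3/10$, so again (7) has probability tending to one.

In the remaining case there are $o(N)$ clusters. Each spans $O(n^{0.55})=o(p)$ design points, and so affects at most three of the $\theta_k$. Proposition 2 applies to these curves, with the whole step part as $J_2$. All bounds are uniform, which proves honesty and shrinkage.

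(ii) Divide the design points into $k=\lfloor cn^{2/5}/2\rfloor$ consecutive cells whose lengths differ by at most one. Let $f_C(x)=bx$, with $0\le b\le b_0$, and put $A=\delta_n^*+n^{-1/3}$.

In a cell of length $p$, put $d=bp/n$. Draw $s$ uniformly from $\{1,\ldots,p-1\}$ and an independent random sign $\xi$. Insert a jump $\xi A$ just before the $s$th point of the cell and a jump $-\xi A-d$ just after it. Do this independently in all cells. For large $n$ the curve belongs to $\mathcal E_n(\delta_n^*,0)\cap\mathcal F(cn^{2/5})$. Its values in the cell are

$$V_i=X_i+\xi AI_{\{i=s\}},\qquad X_i=d\,(i/p-I_{\{i>s\}})\qquad(i=1,\ldots,p),$$

where $|X_i|\le d$ and $|EX_i|\le d/p$. For an independent copy,

$$\langle V,V'\rangle=G+\xi\xi'A^2I_{\{s=s'\}},\qquad G=\langle X,X'\rangle+\xi AX'_s+\xi'AX_{s'}.$$

Here $|G|\le pd^2+2Ad=O(n^{-1/5})$, $E(G)\le d^2/p$ and $e^{A^2}=O(n^{1/5})$. Thus, uniformly in $b$,

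$$E\exp\langle V,V'\rangle\le1+E(G)+E(G^2)+\frac{e^{1+A^2}}{p-1}=1+O(n^{-2/5}).$$

The product over the $k$ cells is bounded, and Lemma 1(i) applies. □

### S6. *Proof of Theorem 3*

(i) Put $h=\{(\log n)/n\}^{1/5}$. Consider a half-open dyadic interval $I$ with $|I|\ge h$, and an integer $1\le K\le n^{1/2}$. Within $I$, form $K$ consecutive disjoint pairs of adjacent blocks of length $p=\lfloor n|I|/(4K)\rfloor$. Define $Z_k$, $\theta_k=\theta_k(f)$ and $\tau$ for these pairs as in Section 2·3. The variables $\xi_k=Z_k-\theta_k$ are independent $N(0,1)$, and $K\tau^2\asymp n|I|^3/K^2$.

For $b\in n^{-1}\mathbb Z\cap[-L-1,L+1]$ and $T\subset\{1,\ldots,K\}$, let

$$Q=\sum_{k\notin T}\{(Z_k-\tau b)^2-1\},\qquad D=\sum_{k\notin T}(\theta_k-\tau b)^2.$$

There is a constant $C_1$ such that, with probability tending to one uniformly in $f$,

$$|Q-D|\le D/2+C_1(K^{1/2}+|T|)\log n,\qquad\Big|\sum_{i\in B}\varepsilon_i\Big|\le C_1(|B|\log n)^{1/2}\tag{8}$$

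for all $(I,K,b,T)$ and all sets $B$ of consecutive indices. The second inequality is a Gaussian union bound. For the first, write

$$Q-D=\sum_k(\xi_k^2-1)-\sum_{k\in T}(\xi_k^2-1)+2\sum_{k\notin T}\xi_k(\theta_k-\tau b).$$

Chi-squared tail bounds make the first term $O(K^{1/2}\log n)$ and every $\xi_k^2=O(\log n)$, simultaneously. The last term is $N(0,4D)$, and for large $n$ there are at most $n^{2+j}$ quadruples with $|T|=j$. It is therefore simultaneously at most $C\{D(1+|T|)\log n\}^{1/2}$ in modulus, which gives (8).

*The band.* Accept a curve $\widetilde f\in\mathcal F(m)$, with continuous part $g$, if two conditions hold. First, its residuals satisfy the second inequality in (8); this is a multiresolution condition as in Davies et al. (2009). Second, for every $I$ and $K$,

$$Q\le2(L+1)^2K\tau^2|I|^2+C_1(K^{1/2}+|T|)\log n,\tag{9}$$

where $b$ is a grid point nearest to the value of $g'$ at the left end of $I$, and $T$ indexes the pairs within which $\widetilde f$ jumps. If some curve is accepted, report its continuous part with half-width $Cr_n(\log n)^{2/5}$. Otherwise report the trivial band.

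On the event (8), a true curve in $\mathcal F(m)$ is accepted, because then $D\le(L+1)^2K\tau^2|I|^2$. It remains to bound $u=f_C-g$ on this event, when $f\in\mathcal F(M)$ and $\widetilde f$ is accepted.

*Steep intervals.* Fix $A\ge4(L+1)$. Call a dyadic interval $I$ steep if $|I|\ge h$ and $\inf_I|u'|\ge A|I|$. Let $m_I$ count the jumps of $\widetilde f$ in $I$, and let $k_I$ count those of $f$ and $\widetilde f$ together. Take $K=2k_I+1$, which is permitted for large $n$ because $M\le n^{2/5}$.

If $I$ is steep, at least $K/2$ pairs contain no jump of either curve, and on them $|\theta_k-\tau b|\ge3A\tau|I|/4$. Combining (8) and (9) gives

$$A^2n|I|^5\le C_2K^2(K^{1/2}+m_I)\log n,$$

where $C_2$ does not depend on $A$. Choose $A^2>C_2$. Since $|I|\ge h$, this forces $k_I\ge1$, and hence

$$|I|^2\le Ch^2(k_I+k_I^{4/5}m_I^{2/5}).$$

The maximal steep intervals are disjoint. Summing over them, with $m_I\le m$ and Hölder's inequality, gives

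$$\sum_I|I|^2\le Ch^2(M+M^{4/5}m^{2/5})\le Cr_n(\log n)^{2/5}.$$

The whole unit interval is not steep, nor is the parent of a maximal steep interval $I$. Since $u'$ is Lipschitz, $|u'|\le C|I|$ on such an $I$, and $|u'|\le Ch$ outside the steep intervals. For every measurable $G\subset[0,1]$, therefore,

$$\int_G|u'|\le Ch|G|+Cr_n(\log n)^{2/5}.\tag{10}$$

*Summing the increments.* The jumps of $f$ and $\widetilde f$ cut $[0,x]$ into at most $2M+1$ pieces, on each of which $f-\widetilde f-u$ is constant. Consider a piece longer than $2h$. By the residual condition and (8), the design averages of $f-\widetilde f$ over its first and last stretches of length $h$ are $O(h^2)$. By continuity, these stretches contain points $y$ and $y'$ with $|u(y')-u(y)|\le Ch^2$.

The part $G$ of $[0,x]$ outside all these intervals $[y,y']$ has length at most $2h(2M+1)$. Since $u(0)=0$, inequality (10) yields

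$$|u(x)|\le CMh^2+\int_G|u'|\le Cr_n(\log n)^{2/5}.$$

(ii) Apply Section 2·2 with $g'(x)=L\max(w-x,0)$, with $k$ equal cells in $[0,w]$, and with $t=Lw^2/k$. Both choices below have $w\le1$ and, for large $n$, $nw\ge k$. Hence $-g\in\mathcal G_2(L)$, $g(1)=Lw^2/2$ and $\mu_j^2\le2L^2nw^5/k^3$.

First take $k=M$ and $w^5=c_1M^{5/2}/n$. Then $\sum_j\mu_j^4\le4L^4c_1^2$. For small $c_1$, Proposition 1(i) and Lemma 1(ii), with $\mathcal A_n=\{0\}$, prove the first assertion. This implies the second assertion when $m\le M^{1/2}\log n$.

If $m>M^{1/2}\log n$, take $k=\lfloor M/2\rfloor$, $K=\lceil\log n\rceil$ and $w^5=c_1M^2m/(nK)$. Then

$$K\max_j\mu_j^2\le Cc_1,\qquad K\sum_j\mu_j^2\le Cc_1m,\qquad K^2e^{-K}\sum_j\mu_j^4=O(M/n)\to0.$$

For small $c_1$, Proposition 1(ii) applies, and each of $h_0$ and $h_1$ has at most $m/2$ jumps with probability at least $1-\kappa$. As $k+m/2\le M$, Lemma 1(ii) with $\mathcal A_n=\mathcal F(m)$ gives a half-width of order at least $w^2\asymp r_n(\log n)^{-2/5}$. □
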